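# Static Feedback Stabilizes Any Compact Set of Stabilizable Discrete-Time Linear Systems from Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some compact sets of stabilizable discrete-time linear systems cannot be globally stabilized by any static state-feedback. We show that this obstruction can always be confined to a null set of initial states. For *any* such set, we construct one continuous, time-invariant, deterministic static feedback under which every system in the set is Lyapunov stable and converges exponentially from almost every initial state. The decay rate is common to all systems but is not prescribed, and the exceptional null set depends on the system. The feedback is locally Hölder continuous with every exponent below one. With two or more inputs, this regularity is optimal: for some compact sets, every feedback that is Lipschitz on some nonempty open set fails on an open set of initial states.

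**Index Terms**—Robust control, simultaneous stabilization, static feedback, almost global stability.

## I. Introduction

Controllers that stabilize a large family of systems usually rely on memory to find out which member they face. Fu and Barmish [1] stabilized compact families of continuous-time systems by switching through a finite list of linear controllers. Recently, Shakouri, Heidema, and van Waarde [2] proved that a nonlinear controller with two states exponentially stabilizes any compact set of stabilizable discrete-time systems. They also found a compact set that no static state-feedback can globally stabilize. Memory likewise helps within the class of linear controllers [3]. In contrast, it brings no advantage for uniform exponential stabilization when the system switches arbitrarily among finitely many modes [4].

Less is known about what static feedback *can* do. In continuous time, Ho-Mock-Qai and Dayawansa [5] showed that one continuous static feedback can make a countable family of stabilizable systems Lyapunov stable. This feedback does not in general give convergence. For the asymptotic stabilization of arbitrary finite families of stabilizable linear systems, they used time-varying feedback.

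Our starting point is the counterexample in [2, Lem. 16]. There, any feedback that stabilizes one particular system creates a nonzero equilibrium for another. This rules out global convergence, but it exhibits only one bad initial state, and that equilibrium might be repelling. It is therefore natural to ask whether memory is still required for convergence from *almost every* initial state, the notion studied by Rantzer [6]. For a single known system, chaotic motion has been used to bring typical states into a target region, both in the control of chaos [7] and in quantized control of scalar systems [8], [9]. To our knowledge, the question has not been considered for arbitrary compact sets of systems.

In this paper, we answer it for discrete-time linear input-state systems. Our contributions are the following.

1. We show that every compact set of stabilizable systems admits a static feedback under which *every* member is Lyapunov stable and converges from almost every initial state (see Theorem 5). No controllability, genericity, or knowledge of the input directions is assumed.
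2. We construct such a feedback that is locally Hölder continuous with every exponent below one. It gives a uniform overshoot bound for all initial states, and exponential decay at some common rate, both almost everywhere and in mean square (see Theorem 7).
3. For systems with at least two inputs, we exhibit a compact set for which every such feedback must be *nowhere* locally Lipschitz (see Theorem 10).

Section II collects preliminaries, and Section III states the problem. Section IV studies a feedback with a free parameter, which Section V replaces by a function of the state. Section VI treats Lipschitz feedback, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\mathbb Z_+$ and $\mathbb N$ for the nonnegative and positive integers. Euclidean and spectral norms are written $\|\cdot\|$, and $|J|$ is the Lebesgue measure of $J\subset\mathbb R$. For $n,m\in\mathbb N$, let $\Sigma:=\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, and let $\Sigma_{\rm stab}\subset\Sigma$ be the set of stabilizable pairs.

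### B. Two known results

**Lemma 1** ([2, Lem. 10], cf. [1]): *Let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$ be compact. There exist $q\in\mathbb N$ and matrices $K_i$ and $P_i\ge I$, $i\in\{1,\dots,q\}$, such that $\Sigma_{\rm pk}$ is the union of the compact sets*
$$\Sigma_i:=\{(A,B)\in\Sigma_{\rm pk}\mid P_i-(A+BK_i)^\top P_i(A+BK_i)\ge I\}.$$

Put $\|x\|_i:=(x^\top P_ix)^{1/2}$. Choose $\kappa\ge2$ with $P_i\le\kappa^2I$ for all $i$, and let $\lambda:=(1-\kappa^{-2})^{1/2}$. For $(A,B)\in\Sigma_i$ and $F=A+BK_i$, we have
$$\|x\|\le\|x\|_i\le\kappa\|x\|,\qquad \|Fx\|_i\le\lambda\|x\|_i,\qquad \|F^t\|\le\kappa\lambda^t.\tag{1}$$
We let $\mu\ge1$ be a common upper bound for all $\|K_i\|$, and for $\|A\|$ and $\|B\|$ on $\Sigma_{\rm pk}$.

We also use the following form of the Remez inequality [10, Sec. 5.1]. If $p$ is a real polynomial of degree at most $r$ and $S\subset[0,1]$ has positive measure, then
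$$\max_{[0,1]}|p|\le(4/|S|)^r\sup_S|p|.\tag{2}$$

## III. Problem Formulation

Consider the system $x(t+1)=Ax(t)+Bu(t)$, where $(A,B)$ is an unknown element of a given compact set $\Sigma_{\rm pk}\subset\Sigma$. A static state-feedback $g:\mathbb R^n\to\mathbb R^m$ yields the closed loop
$$x(t+1)=Ax(t)+Bg(x(t)).\tag{3}$$
Its solution from $x(0)=x_0$ is written $x(t,x_0)$.

**Definition 2:** We say that $\Sigma_{\rm pk}$ *enables almost global static stabilization* if there exists $g$ such that, for every $(A,B)\in\Sigma_{\rm pk}$:

- (P1) The origin is a Lyapunov stable equilibrium of (3).
- (P2) We have $x(t,x_0)\to0$ for Lebesgue-almost every $x_0\in\mathbb R^n$.

By [2, Thm. 15], the exceptional set in (P2) cannot in general be empty. Note that no *system* is allowed to be exceptional.

**Problem 1:** Characterize the compact sets that enable almost global static stabilization, and determine how regular the feedback can be in general.

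## IV. Invariant Ellipsoids and Their Crossing

Throughout this section, $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$ is compact. We assign the gains $K_i$ cyclically to concentric shells, so that each system has a nested sequence of invariant ellipsoids. Interlacing feedback laws in this way is the idea behind the Lyapunov stability result of [5]. The difficulty is that, in order to converge, a system must also cross the shells assigned to all the other gains. We add a free input to make this possible.

Let $\Gamma\ge7\kappa\mu^2$, and put
$$\varepsilon:=\frac{1-\lambda}{2\kappa\mu},\qquad D:=\kappa\Gamma^q,\qquad R_l:=\Gamma^{-l}\quad(l\in\mathbb Z).$$
Extend $K_l$ to $l\in\mathbb Z$ with period $q$. Define continuous functions $\omega$ and $K$ on $(0,\infty)$ by
$$\omega(r)=R_l\ \text{ on }[2R_{l+1},R_l],\qquad K(r)=K_l\ \text{ on }[3R_{l+1},2R_l],$$
with affine interpolation on the gaps. Then $\omega$ is nondecreasing, $r\le\omega(r)\le\Gamma r$, and $\|K(r)\|\le\mu$. Let
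$$G(x,v):=K(\|x\|)x+\varepsilon\,\omega(\|x\|)\,v,\qquad G(0,v):=0.$$
The map $G$ is continuous and satisfies $G(\Gamma^qx,v)=\Gamma^qG(x,v)$. It is globally Lipschitz in $x$, uniformly for $\|v\|\le2$. We consider the auxiliary system
$$x(t+1)=Ax(t)+BG(x(t),v(t)).\tag{4}$$

The first lemma shows that progress toward the origin cannot be undone. Its proof is in Appendix A.

**Lemma 3:** *Let $(A,B)\in\Sigma_i$, and define $L(x):=\sup\{j\in\mathbb Z\mid\|x\|_i\le R_{i+jq}\}$, so that $L(0)=\infty$.*

*(a) If $\|y\|\le D^{-k}\|x\|$ with $k\in\mathbb N$, then $L(y)\ge L(x)+k$.*

*(b) Along every solution of (4) with $x(0)\ne0$ and $\|v(t)\|\le2$, the sequence $L(x(t))$ is nondecreasing, and*
$$\|x(t)\|\le D\,2^{L(x(0))-L(x(t))}\|x(0)\|.$$

The second lemma shows that further progress is always possible, by an input that depends on the system. Its proof is in Appendix B.

**Lemma 4:** *For every sufficiently large $\Gamma$, there exist $T\in\mathbb N$ and $\rho\in(0,1)$ with the following property. For every $(A,B)\in\Sigma_{\rm pk}$ and $\bar x\neq0$, there are vectors $\bar v_0,\dots,\bar v_{T-1}$ of norm at most one such that every solution of (4) with*
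$$\|x(0)-\bar x\|\le\rho\|\bar x\|,\qquad\|v(t)-\bar v_t\|\le\rho\quad(0\le t<T)$$
*satisfies $\|x(t)\|<\|x(0)\|/D$ for some $t\le T$.*

From now on, we fix such $\Gamma$, $T$, and $\rho$.

## V. Hölder Continuous Static State-Feedback

The following theorem answers the first part of Problem 1.

**Theorem 5:** *A compact set $\Sigma_{\rm pk}$ enables almost global static stabilization if and only if $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$.*

This is the same condition as for global stabilization by dynamic feedback [2, Thm. 9]. We give the proof after the construction in Theorem 7.

Lemmas 3 and 4 suggest drawing $v(t)$ at random. A deterministic static feedback must instead extract the randomness from the state, and it must do so for every $(A,B)$. Our tool consists of the two Lipschitz functions
$$\tau(y):=2\operatorname{dist}(y,\mathbb Z)\quad(y\in\mathbb R),\qquad\psi(y):=\operatorname{dist}(y,\mathbb Z^{n+1})^2\quad(y\in\mathbb R^{n+1}).$$
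They turn motion in *any* direction into a nearly uniform variable on $[0,1]$, as the next lemma shows. Its proof is in Appendix C.

**Lemma 6:** *Let $\theta>0$ and $\Delta,N\ge1$. Let $Y:[0,1]\to\mathbb R^{n+1}$ be a polynomial curve of degree at most $d$ with $\theta\le\max\|Y'\|\le\Delta$, and put $\Phi(s):=\tau(N\psi(Y(s)))$. Then every closed $J\subset[0,1]$ satisfies*
$$|\Phi^{-1}(J)|\ge|J|-C\Delta N^{-1/(2d)},$$
*where $C$ depends only on $n$, $d$, and $\theta$.*

We now define the feedback. By the Weierstrass approximation theorem, there is a polynomial curve $\gamma$ from $[0,1]$ into the closed unit ball of $\mathbb R^m$ that passes within $\rho/4$ of every point of this ball. Let $d$ be its degree. For an integer $\Omega\ge2$ and $k\in\mathbb Z_+$, put
$$\Lambda:=\Omega^{6d},\qquad\delta_k:=\Lambda^{-8k^4}.$$
For $x\ne0$, let $\chi(x):=(\log\|x\|,\,x/\|x\|)\in\mathbb R^{n+1}$ and
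$$s_k(x):=\tau\big(\Lambda^{k+1}\psi(\chi(x)/\delta_{k+1})\big),\qquad V(x):=\sum_{k=0}^\infty\delta_k\,\gamma(s_k(x)).$$
Note that $\|V(x)\|\le2$. The feedback is
$$g(x):=G(x,V(x)),\qquad g(0):=0.\tag{5}$$

**Theorem 7:** *Let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$ be compact, and let $\Omega$ be sufficiently large. Then (5) is locally Hölder continuous on $\mathbb R^n$ with every exponent $\beta\in(0,1)$. Moreover, there exist $c\ge1$ and $\eta\in(0,1)$ such that $\|g(x)\|\le c\|x\|$ and the following hold for every $(A,B)\in\Sigma_{\rm pk}$.*

*(a) For all $x_0\in\mathbb R^n$ and $t\in\mathbb Z_+$, we have $\|x(t,x_0)\|\le c\|x_0\|$.*

*(b) On every affine line in $\mathbb R^n$, almost every $x_0$ (with respect to length) satisfies $\eta^{-t}x(t,x_0)\to0$.*

*(c) If $x_0$ is uniformly distributed on $\{\|x\|\le r\}$, then $\mathbb E\|x(t,x_0)\|^2\le c\,\eta^{2t}r^2$ for all $t\in\mathbb Z_+$.*

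The proof is in Appendix D.

*Proof of Theorem 5:* If $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$, then Theorem 7(a) gives (P1). Since $g$ is continuous, the convergent initial states form a Borel set, so Theorem 7(b) and Fubini's theorem give (P2). Conversely, let $(A,B)\in\Sigma_{\rm pk}$ be unstabilizable. Then $w^*B=0$ and $w^*A=\zeta w^*$ for some $w\ne0$ and $|\zeta|\ge1$. For any $g$, we obtain $|w^*x(t,x_0)|\ge|w^*x_0|$. Hence all convergent initial states lie in a proper subspace. ∎

The feedback (5) works as follows. The value of $V(x)$ is essentially $\gamma(s_0(x))$. For $k\ge1$, the $k$th term of the series is tiny, but it moves the next state enough to randomize $s_{k-1}$. Thus randomness passes from $s_t(x(0))$ to $s_{t-1}(x(1))$, and so on, until it reaches $s_0(x(t))$. The fine digits of the initial state therefore supply a new trial input at each time. A successful sequence of trials moves the state into a smaller invariant ellipsoid. That the terms of a lacunary series behave like independent variables is a classical idea [11]. Here it must survive iteration through an unknown system.

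**Remark 8:** One random perturbation removes the exceptional set. Suppose that $u(0)=g(x_0)+w$, where $w$ has a density on $\mathbb R^m$ with arbitrarily small support, and that $u(t)=g(x(t))$ afterward. Then $x(t)\to0$ with probability one for *every* $x_0$. For $B=0$, this holds because $A$ is Schur. Otherwise, apply Theorem 7(b) and Fubini's theorem along a direction outside $\ker B$.

**Remark 9:** Theorem 7 is an existence result and is not meant as a practical design. Unlike in [2], the rate $\eta$ is not prescribed, and it may be very close to one. The convergence proof also uses exact state measurements. The bound in (a), however, remains valid if the series for $V$ is truncated.

## VI. Fundamental Limitation of Lipschitz Feedback

We now show that the roughness of (5) cannot be avoided in general. The result excludes, in particular, smooth feedback laws and all piecewise affine laws on finitely many polyhedra, continuous or not.

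**Theorem 10:** *Let $n\ge1$ and $m\ge2$. There exists a compact set $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$ with the following property. If $g:\mathbb R^n\to\mathbb R^m$ is Lipschitz on some nonempty open set, then for some $(A,B)\in\Sigma_{\rm pk}$ there is a nonempty open set of initial states from which (3) does not converge to zero.*

*Proof:* We enlarge the set used in [2, Lem. 16]. Define the subset of $\mathbb R\times\mathbb R^m$
$$\mathcal S:=\{(a,b)\mid0\le a\le2,\ \|b\|=1\}\cup\{(0,b)\mid\|b\|\le1\},$$
and let
$$\Sigma_{\rm pk}:=\{(a\xi\xi^\top,\ \xi b^\top)\mid(a,b)\in\mathcal S,\ \xi\in\mathbb R^n,\ \|\xi\|=1\}.\tag{6}$$
This set is compact. Its members are stabilizable, because $b\neq0$ whenever $a\ne0$.

Let $g$ be Lipschitz on a nonempty open set $U$. Choose a unit vector $\xi$ and an open interval $\mathcal I\subset(0,\infty)$ with $\mathcal I\xi\subset U$. The function $k(y):=g(y\xi)/y$ is locally Lipschitz on $\mathcal I$. For the systems in (6) with this $\xi$, the closed-loop map is continuous on $U$ and takes values in $\mathbb R\xi$. For $y\in\mathcal I$, it sends $y\xi$ to $\varphi(y)\xi$, where
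$$\varphi(y)=y\,(a+b^\top k(y)).$$
It therefore suffices to find $(a,b)\in\mathcal S$ and an open subinterval of $\mathcal I$ from which there is no convergence to zero. A neighborhood in $\mathbb R^n$ of any point of the corresponding segment is then mapped into that segment, provided this point is an equilibrium.

First, suppose that $k$ is constant. Since $m\ge2$, there is a unit vector $b$ orthogonal to $k$. With $a=1$, every point of $\mathcal I\xi$ is an equilibrium.

Otherwise, by absolute continuity, there is $y_*\in\mathcal I$ at which $w:=y_*k'(y_*)$ exists and is nonzero. Take a unit vector orthogonal to $w$ whose inner product with $k(y_*)$ is nonnegative. Tilting it slightly toward $-w$ gives a unit vector $\hat b$ with
$$-2<\hat b^\top w<0,\qquad\hat b^\top k(y_*)>-1.$$
Put $b:=\hat b/\max\{1,\hat b^\top k(y_*)\}$ and $a:=1-b^\top k(y_*)$. Then $(a,b)\in\mathcal S$ and
$$\varphi(y_*)=y_*,\qquad\varphi'(y_*)=1+b^\top w\in(-1,1).$$
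Thus $y_*\neq0$ is a fixed point that attracts an open interval around it. ∎

The set (6) also shows that the exceptional set in (P2) must be allowed to depend on the system. For any $g$ and $x\neq0$, the choices $\xi=x/\|x\|$, $a=1$, and a unit vector $b\perp g(x)$ make $x$ an equilibrium.

## VII. Conclusion

We have shown that, for compact sets of stabilizable discrete-time systems, memory is needed only to obtain convergence from a null set of initial states. A Hölder continuous static feedback gives Lyapunov stability and almost everywhere exponential convergence for every system in the set. With at least two inputs, such a feedback may have to be nowhere locally Lipschitz.

Two questions remain open. The first is whether Lipschitz feedback suffices for single-input systems. The second is which decay rates static feedback can achieve almost everywhere, and whether they match those of dynamic feedback.

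## Appendix

### A. Proof of Lemma 3

(a) By (1), $\|y\|_i\le\kappa D^{-k}\|x\|_i\le\Gamma^{-qk}\|x\|_i$.

(b) Let $l\equiv i \pmod q$ and $0<\|x\|_i\le R_l$. We claim that $\|(A+BK(\|x\|))x\|_i\le\lambda R_l$. If $\|x\|\ge3R_{l+1}$, then $K(\|x\|)=K_i$ and (1) applies. Otherwise, the left side is at most $6\kappa\mu^2R_{l+1}\le\frac67R_l\le\lambda R_l$.

Since $\omega(\|x\|)\le R_l$, the term containing $v$ adds at most $2\kappa\mu\varepsilon R_l=(1-\lambda)R_l$. Hence $\{\|x\|_i\le R_l\}$ is invariant, and $L(x(t))$ is nondecreasing. The bound follows from $\|x(t)\|\le R_{i+qL(x(t))}$, $\kappa\|x(0)\|>R_{i+q(L(x(0))+1)}$, and $\Gamma^q\ge2$. ∎

### B. Proof of Lemma 4

Call $u$ *admissible* at $x$ if $u=G(x,v)$ for some $\|v\|\le1$. We first show that admissible inputs can steer every state arbitrarily close to zero. Let $(A,B)\in\Sigma_i$, and put
$$F:=A+BK_i,\qquad\Theta:=4\mu/\varepsilon,\qquad b_0:=(1-\lambda)/(4\kappa\mu).$$
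If $\|B\|\le b_0$, then $v=0$ gives $\|x(t+1)\|_i\le\frac{1+\lambda}2\|x(t)\|_i$. In Steps 1–3 we therefore assume $\|B\|\ge b_0$.

*Step 1: A motion that stays large and then drops.* We claim that there is $H$, independent of $\Gamma$, $i$, and $(A,B)$, with the following property. For some $t_*\in\mathbb N$ and inputs $w_0,\dots,w_{t_*}$, the solution of $y_{t+1}=Fy_t+Bw_t$ with $y_0=0$ satisfies
$$\|w_t\|<H\ \ (0\le t\le t_*),\qquad2+2\kappa<\|y_t\|<H\ \ (1\le t\le t_*),\qquad\|y_{t_*+1}\|+2\kappa\lambda^{t_*}<\frac1{\kappa\Theta}.\tag{7}$$

To see this, choose $t_1\ge1$ with $2\kappa\lambda^{t_1}<1/(\kappa\Theta)$. Since $B\ne0$, we can make $y_1,\dots,y_{t_1}$ nonzero. The state $y_{t_1}$ lies in the reachable subspace, so it can be steered to zero. Let $t_*+1$ be the first time at which this happens. Multiplying all inputs by a large constant gives (7) for some $H$. The inequalities are strict, so the same inputs work for nearby systems. Compactness of the sets $\Sigma_i\cap\{\|B\|\ge b_0\}$ gives a common $H$.

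Now let $\Gamma\ge\kappa\Theta(7\mu^2+2\kappa+H)$ and $r_l:=R_l/(\kappa\Theta)$. It suffices to steer any $x$ with $r_l<\|x\|\le r_{l-1}$ to a state of norm at most $r_l$.

*Step 2: The case $2R_l\le\|x\|\le r_{l-1}$.* On the region $\mathcal R:=\{2R_l\le\|x\|\le R_{l-1}/\Theta\}$, we have $\omega(\|x\|)=R_{l-1}$ and $\|(K_i-K(\|x\|))x\|\le\varepsilon R_{l-1}/2$. Hence $K_ix+w$ is admissible on $\mathcal R$ whenever $\|w\|\le\varepsilon R_{l-1}/2$, and in particular whenever $\|w\|\le HR_l$.

By (1), the states $F^tx$ have norm at most $R_{l-1}/\Theta$ and tend to zero. We can thus apply $u=K_ix$ until we reach $x'\in\mathcal R$ with $\|Fx'\|<2R_l$. From $x'$, reset the time and apply $u(t)=K_ix(t)+R_lw_t$. Then
$$x(t)=F^tx'+R_ly_t,\qquad\|F^tx'\|\le2\kappa\lambda^{t-1}R_l\quad(t\ge1).$$
By (7), $x(t)\in\mathcal R$ for $t\le t_*$, so these inputs are admissible, and $\|x(t_*+1)\|<r_l$.

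*Step 3: The case $x\in\mathcal Z:=\{r_l<\|x\|<2R_l\}$.* On $\mathcal Z$, the input $K_lx+w$ is admissible whenever $\|w\|\le\varepsilon R_l$. We show that such inputs can make the state leave $\mathcal Z$. Put $\tilde F:=A+BK_l$. If $\tilde F^tx$ leaves $\mathcal Z$, take $w=0$.

Otherwise, $\|\tilde F^tx\|<2R_l$ for all $t$. Consider the trajectory from $x$ that uses the gain $K_l$ before time $j$ and the gain $K_i$ from time $j$ on. It tends to zero and solves $x(t+1)=\tilde Fx(t)+Bw(t)$, with $w(t)=0$ for $t<j$ and $\|w(t)\|\le4\mu\kappa\lambda^{t-j}R_l$ for $t\ge j$. Average these trajectories over $j=0,\dots,N-1$. The average tends to zero, and its input satisfies
$$\|w(t)\|\le\frac{4\mu\kappa R_l}{N(1-\lambda)}\le\varepsilon R_l$$
for large $N$. It therefore leaves $\mathcal Z$, and it is admissible until it does.

The first state outside $\mathcal Z$ has norm at most $5\mu^2R_l\le r_{l-1}$. Either its norm is at most $r_l$, or Step 2 applies.

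*Step 4: Uniformity.* By the scaling property of $G$, we may assume $1\le\|\bar x\|\le\Gamma^q$. For each triple $(A,B,\bar x)$, we have found a finite sequence $\bar v_t$ that achieves $\|x(t)\|<\|x(0)\|/D$ from $x(0)=\bar x$. By continuity, the same sequence works, with some tolerance $\rho>0$, for all nearby triples. Take a finite subcover of the compact set of triples. Let $\rho$ be the smallest tolerance and $T$ the largest length, and pad shorter sequences with zeros. ∎

### C. Proof of Lemma 6

Here $C$ denotes constants that depend only on $n$, $d$, and $\theta$. Each nonconstant coordinate of $Y$ takes values in $\mathbb Z+\frac12$ at most $d(\Delta+1)$ times. Hence $[0,1]$ splits into at most $C\Delta$ intervals, on each of which $\psi\circ Y$ agrees with a polynomial $\varphi=\|Y-z\|^2$, where $z\in\mathbb Z^{n+1}$.

We claim that $\max_{[0,1]}|\varphi'|\ge1/C$. Suppose that this maximum is at most one. Since $\varphi\le n+1$ somewhere, we have $\|Y-z\|^2\le n+2$ on $[0,1]$. The curves of degree at most $d$ with this bound and with maximal speed at least $\theta$ form a compact set. The squared norm of a nonconstant polynomial curve is nonconstant, so the claim follows by compactness.

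Let $\sigma>0$. By (2), the set $\{|\varphi'|\le\sigma\}$ has measure at most $C\sigma^{1/(2d-1)}$. The rest of each interval splits into at most $C$ subintervals on which $\varphi'$ is monotone and $|\varphi'|>\sigma$.

On such a subinterval, $\varphi$ maps Lebesgue measure to a measure with a density $\nu$ that is monotone on its support and bounded by $1/\sigma$. The total variation of $\nu$ on $\mathbb R$ is thus at most $2/\sigma$. The further image under $y\mapsto Ny \bmod 1$ has density
$$\frac1N\sum_{j\in\mathbb Z}\nu\Big(\frac{y+j}N\Big).$$
This Riemann sum differs from $\int\nu$ by at most $2/(\sigma N)$. Finally, $\tau$ preserves Lebesgue measure on $[0,1]$. Summing over all subintervals gives
$$|\Phi^{-1}(J)|\ge|J|-C\Delta\big(\sigma^{1/(2d-1)}+(\sigma N)^{-1}\big).$$
Take $\sigma=N^{-(2d-1)/(2d)}$. ∎

### D. Proof of Theorem 7

In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\Sigma_{\rm pk}$ and the choices made before $\Omega$. They do not depend on $\Omega$, $k$, the state, or the particular system. We take $\Omega$ larger than finitely many such constants.

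Differentiation gives $\|\chi'(\bar x)y\|=\|y\|/\|\bar x\|$. If $\bar x\ne0$ and $\|x-\bar x\|\le h\|\bar x\|$ with $h\le\frac12$, then
$$\|\chi(x)-\chi(\bar x)-\chi'(\bar x)(x-\bar x)\|\le Ch^2,\qquad\delta_k|s_k(x)-s_k(\bar x)|\le CM_kh,\tag{8}$$
where $M_k:=\Lambda^{k+1}\delta_k/\delta_{k+1}$. Note that $M_0\ge1$ and $M_{k+1}\ge2M_k$. Define
$$h_k:=\Omega^{k+2}\delta_{k+1},\qquad e_k:=\Lambda^{-2(k+1)^2}.$$
For large $\Omega$, we have $h_k\le h_0\le\rho/2$. Since $(k+1)^4-2k^4+(k-1)^4=12k^2+2$, we also have, for $k\ge1$,
$$\delta_{k+1}\le h_k\le M_{k-1}h_k\le e_k\delta_k,\qquad\delta_k\le e_k,\qquad\Lambda^{2k}e_k\le e_{k-1}/\Lambda.\tag{9}$$

*Step 1: Regularity, stability, and small input matrices.* We have $\|g(x)\|\le(\mu+\Gamma)\|x\|$. For $x$, $\bar x$, and $h$ as in (8),
$$\|V(x)-V(\bar x)\|\le\sum_k\min\{2\delta_k,CM_kh\}\le Ch^\beta\sum_k\delta_k^{1-\beta}M_k^\beta.$$
The last series converges, because $\log M_k$ grows like $k^3$ and $\log(1/\delta_k)$ like $k^4$. Using the linear growth of $g$ when $h>\frac12$, we obtain a constant $C_\beta$, depending also on $\Omega$, such that
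$$\|g(x)-g(\bar x)\|\le C_\beta\|\bar x\|^{1-\beta}\|x-\bar x\|^\beta\quad\text{whenever }\|x\|\le\|\bar x\|.$$
This proves the Hölder continuity. Statement (a) follows from Lemma 3(b).

Fix $(A,B)\in\Sigma_i$, and write $f(x):=Ax+Bg(x)$. If $\|B\|\le b_1:=(1-\lambda)/(2\kappa(2\mu+\Gamma))$, then $\|f(x)\|_i\le\frac{1+\lambda}2\|x\|_i$. In this case, (b) and (c) hold for any $\eta\in(\frac{1+\lambda}2,1)$. From now on, assume $\|B\|\ge b_1$. Since $\gamma$ passes within $\frac14$ of any two opposite unit vectors,
$$\max_s\|B\gamma'(s)\|\ge\|B\|\ge b_1.\tag{10}$$

*Step 2: Propagation of randomness.* Let $X$ be a random vector and $\bar x\ne0$ a fixed vector. We call $(X,\bar x)$ a *$k$-pair* if $\|X-\bar x\|\le h_k\|\bar x\|$ for every outcome, and
$$\mathbb P\big(\operatorname{dist}(s_k(X),J)\le e_k\big)\ge|J|-\Omega^{-k-1}\quad\text{for all closed }J\subset[0,1].$$

**Lemma 11:** *Let $(X,\bar x)$ be a $k$-pair with $k\ge1$. Then $(f(X),f(\bar x))$ is a $(k-1)$-pair, or $\|f(X)\|\le D^{-k-1}\|X\|$ for every outcome.*

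*Proof:* In $V(X)-V(\bar x)$, the terms with index below $k$ sum to $O(M_{k-1}h_k)$ by (8). Those with index above $k$ sum to $O(\delta_{k+1})$. Since $G$ is Lipschitz in $x$, (9) gives
$$f(X)-f(\bar x)=\delta_k\varepsilon\omega(\|\bar x\|)B\big(\gamma(s_k(X))-\gamma(s_k(\bar x))\big)+O(e_k\delta_k\|\bar x\|).\tag{11}$$
In particular, $\|f(X)-f(\bar x)\|\le C\delta_k\|\bar x\|$.

If $\|f(\bar x)\|<\Omega^{-k}\|\bar x\|$, then $\|f(X)\|\le4\Omega^{-k}\|X\|$. For $\Omega\ge4D^2$, this is the second alternative.

Otherwise, $\|f(X)-f(\bar x)\|\le C\Omega^k\delta_k\|f(\bar x)\|\le h_{k-1}\|f(\bar x)\|$. Define the polynomial curve
$$Y(s):=\chi(f(\bar x))/\delta_k+\varepsilon\omega(\|\bar x\|)\,\chi'(f(\bar x))B\big(\gamma(s)-\gamma(s_k(\bar x))\big).$$
By (10) and $\Omega^{-k}\|\bar x\|\le\|f(\bar x)\|\le C\|\bar x\|$, we have $1/C\le\max\|Y'\|\le C\Omega^k$. By (8), (9), and (11),
$$\|\chi(f(X))/\delta_k-Y(s_k(X))\|\le C\Omega^ke_k+C\Omega^{2k}\delta_k\le C\Lambda^ke_k.$$
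Hence $\Phi(s):=\tau(\Lambda^k\psi(Y(s)))$ has Lipschitz constant at most $C\Lambda^{2k}$, and
$$|s_{k-1}(f(X))-\Phi(s_k(X))|\le C\Lambda^{2k}e_k.$$
By (9), the event $\operatorname{dist}(s_k(X),\Phi^{-1}(J))\le e_k$ therefore implies $\operatorname{dist}(s_{k-1}(f(X)),J)\le e_{k-1}$. By Lemma 6 with $N=\Lambda^k=\Omega^{6dk}$, this event has probability at least
$$|J|-C\Omega^{-2k}-\Omega^{-k-1}\ge|J|-\Omega^{-k}.\qquad∎$$

*Step 3: Segments of initial states.* Let $Q_0$ be a segment in any direction, with midpoint $x_*\ne0$ and length $\delta_1\|x_*\|$. For $j\in\mathbb Z_+$, divide it into segments of length $\delta_{j+1}\|x_*\|$, which we call *generation $j$*. These partitions are nested, because the ratios $\delta_j/\delta_{j+1}$ are integers.

Let $Q$ be of generation $j$, with midpoint $\bar x$, and let $X$ be uniform on $Q$. We claim that $(X,\bar x)$ is a $j$-pair. First, $\|X-\bar x\|\le\delta_{j+1}\|\bar x\|\le h_j\|\bar x\|$. Next, parametrize $Q$ affinely by $s\in[0,1]$. By (8),
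$$\chi(X)/\delta_{j+1}=Y(s)+O(\delta_{j+1})$$
for an affine curve $Y$ with $\frac12\le\|Y'\|\le2$. So $s_j(X)$ is within $C\Lambda^{j+1}\delta_{j+1}\le e_j$ of $\tau(\Lambda^{j+1}\psi(Y(s)))$. The error in Lemma 6 is at most $C\Omega^{-3(j+1)}\le\Omega^{-j-1}$, which proves the claim.

Call $Q$ *regular* if $(x(t,X),x(t,\bar x))$ is a $(j-t)$-pair for all $0\le t\le j$. If $Q$ is irregular, then Lemma 11 gives a time $t<j$ such that
$$x(t,x_0)\ne0,\qquad\|x(t+1,x_0)\|\le D^{-(j-t+1)}\|x(t,x_0)\|\qquad\text{for all }x_0\in Q.\tag{12}$$

*Step 4: Realizing a prescribed input.* There is $p_0\in(0,\frac12]$, depending only on $\gamma$ and $\rho$, with the following property. For every $\|\bar v\|\le1$, some closed interval $J\subset[0,1]$ of length $2p_0$ satisfies $\|\gamma(s)-\bar v\|\le\rho/2$ for all $s\in J$.

Let $Q$ be regular of generation $j$, and let $\|\bar v\|\le1$. We claim that a fraction at least $p_0$ of its subsegments $Q'$ of generation $j+1$ are irregular or satisfy
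$$\|V(x(j,x_0))-\bar v\|\le\rho\quad\text{for all }x_0\in Q'.\tag{13}$$
Indeed, $Q$ yields a $0$-pair at time $j$. The points $x_0\in Q$ with $\operatorname{dist}(s_0(x(j,x_0)),J)\le e_0$ thus have relative length at least $2p_0-1/\Omega\ge p_0$. Select every $Q'$ that contains such a point. If $Q'$ is regular, it yields a $1$-pair at time $j$. By (8) and (9), $s_0(x(j,\cdot))$ then varies on $Q'$ by at most $CM_0h_1\le Ce_1$. The left side of (13) is therefore at most $\rho/2+C(e_0+e_1)+2\delta_1\le\rho$.

*Step 5: Counting progress.* For $x_0\in Q_0$, write $L_t:=L(x(t,x_0))$, and define the delayed counter
$$\ell_0:=L_0,\qquad\ell_{t+1}:=\min\{\ell_t+1,\,L_{t+1}\}.$$
By Lemma 3(b), we have $\ell_t\le L_t$ and $\ell_{t+1}-\ell_t\in\{0,1\}$. The counter increases exactly when $L_{t+1}>\ell_t$, and in particular whenever $L_{t+1}>L_t$.

On an irregular segment of generation $j$, we have $\ell_{j+1}>\ell_j$. This is because (12) and Lemma 3 give
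$$L_{j+1}\ge L_{t+1}\ge L_t+j-t+1>\ell_j.$$

Put $p:=p_0^T$. We claim that every segment $Q$ of generation $j$ contains a union of segments of generation $j+T$, of relative length at least $p$, on which
$$\ell_{j+T+1}>\ell_j.\tag{14}$$
If $Q$ is irregular, take all of $Q$. Otherwise, apply Lemma 4 to the state reached at time $j$ from the midpoint of $Q$, obtaining $\bar v_0,\dots,\bar v_{T-1}$. Since $h_0\le\rho$, all states $x(j,x_0)$ with $x_0\in Q$ meet the tolerance of that lemma.

Select subsegments of $Q$ by Step 4 with $\bar v_0$. Within each selected regular segment, select again with $\bar v_1$, and continue for $T$ rounds in total. A selected irregular segment is kept whole. The set that remains has relative length at least $p$. Each of its points satisfies one of two conditions:

- It lies in an irregular segment of a generation between $j+1$ and $j+T$.
- It satisfies $\|V(x(j+t,x_0))-\bar v_t\|\le\rho$ for all $0\le t<T$. Then $L_{j+T}>L_j$ by Lemmas 3 and 4.

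In both cases, (14) holds.

*Step 6: Conclusion.* Let $x_0$ be uniform on $Q_0$. For $k\in\mathbb Z_+$, let $W_k$ be the union of the sets from Step 5 over all segments of generation $k(T+1)$. Membership in $W_0,\dots,W_{k-1}$ is determined by the segment of this generation that contains $x_0$. Given that segment, $W_k$ has probability at least $p$. Successive conditioning yields
$$\mathbb E\,4^{\ell_0-\ell_t}\le(1-3p/4)^{\lfloor t/(T+1)\rfloor}\le4\eta_0^{2t},\qquad\eta_0:=(1-3p/4)^{1/(2T+2)}.$$
Since $\ell_t\le L_t$, Lemma 3(b) gives
$$\mathbb E\big[\|x(t,x_0)\|^2/\|x_0\|^2\big]\le4D^2\eta_0^{2t}.\tag{15}$$
These constants do not depend on $Q_0$ or on $(A,B)$. Fix $\eta<1$ larger than both $\eta_0$ and $\frac{1+\lambda}2$.

By (15), the sum $\sum_t\eta^{-2t}\|x(t,x_0)\|^2$ is integrable on $Q_0$, and hence finite almost everywhere on $Q_0$. Every line, with the origin removed, is covered by countably many segments of the form $Q_0$. This proves (b).

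Finally, for a unit vector $\xi$, the set $\{y\xi\mid0<y\le r\}$ is tiled by segments of the form $Q_0$, with lengths in geometric progression. So (15) also holds for the uniform distribution on this set. The radius of a uniform point in the ball has density at most $n/r$. Integrating in polar coordinates gives $\mathbb E\|x(t,x_0)\|^2\le4nD^2\eta^{2t}r^2$, which proves (c). ∎

## References

[1] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, no. 12, pp. 1097–1103, 1986.

[2] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[3] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[4] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

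[5] B. Ho-Mock-Qai and W. P. Dayawansa, "Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback," *SIAM J. Control Optim.*, vol. 37, no. 6, pp. 1701–1725, 1999.

[6] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, no. 3, pp. 161–168, 2001.

[7] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, no. 11, pp. 1196–1199, 1990.

[8] F. Fagnani and S. Zampieri, "Stability analysis and synthesis for scalar linear systems with a quantized feedback," *IEEE Trans. Autom. Control*, vol. 48, no. 9, pp. 1569–1584, 2003.

[9] F. Fagnani, "Chaotic quantized feedback stabilizers: The scalar case," *Commun. Inf. Syst.*, vol. 4, no. 1, pp. 53–72, 2004.

[10] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York: Springer, 1995.

[11] R. Salem and A. Zygmund, "On lacunary trigonometric series," *Proc. Nat. Acad. Sci. USA*, vol. 33, no. 11, pp. 333–338, 1947.
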